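# Exact Recovery for Sparse Signals via Convex Penalties Adapted to the Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weights computed from the null space of a measurement matrix can make $\ell_1$ minimization succeed where it otherwise fails. We determine what such adaptation achieves for $m\times n$ Gaussian matrices with $m$ proportional to $n$. First, even the best weights, chosen with full knowledge of the matrix, raise the uniformly recoverable sparsity by only $o(n)$. Second, beyond the $\ell_1$ threshold every fixed convex penalty gives robust uniform recovery with probability at most $e^{-cn^2}$. A penalty must therefore contain of order $n^2$ bits of information about the matrix to move the threshold. Third, this order is sharp: with $O(n^2)$ bits, a norm recovers all $k$-sparse signals stably from $2k+\varepsilon n$ measurements. Such a norm exists for every matrix whose restricted isometry constant of order $2k+\varepsilon n$ is below $1$. The lower bounds rest on a new theorem: a Lipschitz matrix function of a Gaussian matrix that respects signed permutations has no outlying eigenvalues.

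## I. Introduction

Compressed sensing seeks a $k$-sparse signal $x\in\mathbb R^n$ from $b=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. For a generic matrix, the sparsest solution is the correct one as soon as $m\ge2k$. The convex substitute
$$\min\|z\|_1\quad\text{s.t. }\Phi z=b \tag{1}$$
needs considerably more measurements. Candès, Wakin and Boyd [2] asked whether another penalty, possibly still convex, could need fewer.

Zhou, Xiu, Wang and Kong [1] proposed the weighted program
$$\min\|\omega\circ z\|_1\quad\text{s.t. }\Phi z=b, \tag{2}$$
in which the positive weights are computed from the null space $\mathcal N(\Phi)$ and use no information about the signal. They exhibited small matrices for which (2) recovers all signals of a given sparsity and (1) does not. This raises the question of how much can be gained by adapting the penalty to the matrix. We study it for (2) and for the general program
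$$\min f(z)\quad\text{s.t. }\Phi z=b, \tag{3}$$
where the convex function $f:\mathbb R^n\to\mathbb R$ may depend on $\Phi$ but not on $b$. We say that $f$ *recovers at order $k$* if every $k$-sparse $x$ is the unique solution of (3) with $b=\Phi x$.

Two standard notions will be used (see [20]).

**Definition I.1 (NSP).** $\Phi$ has the null space property of order $k$ if $\|h_S\|_1<\|h_{S^C}\|_1$ for all nonzero $h\in\mathcal N(\Phi)$ and all $|S|\le k$.

**Definition I.2 (RIP).** The restricted isometry constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta)\|v\|_2^2$ for all $s$-sparse $v$.

The NSP is equivalent to recovery at order $k$ by (1). Gaussian matrices have it up to an order proportional to $n$ [3], and no matrix has it beyond order $Cm/\log(en/m)$ [4]. The latter bound also applies to (2), but it leaves room for a gain by a constant factor. The sharp RIP condition for (1) is $\delta_{ak}<\sqrt{(a-1)/a}$ for $a\ge4/3$ [5].

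Weights are known to help when there is prior information about the signal [6], and for certain correlated designs [10]. In the other direction, Traonmilin, Gribonval and Vaiter [7], [8] proved that $\ell_1$ is optimal for several criteria that do not involve the actual matrix. Celentano and Montanari [9] proved average-case barriers for convex penalties that are independent of the matrix. These results do not cover a penalty chosen after $\Phi$ is seen.

This paper makes four contributions.

- For Gaussian matrices, no choice of weights moves the threshold of uniform recovery (Theorem II.2).
- No convex penalty selected with $o(n^2)$ bits of information about $\Phi$ moves the threshold of robust recovery. For norms comparable to $\ell_1$, the same holds for exact recovery (Theorem II.5).
- If $\delta_s<1$ for some $s\ge2k+\varepsilon n$, a suitable norm recovers at order $k$, with a stability constant independent of the dimension. For Gaussian matrices, $O(n^2)$ bits suffice to select it (Theorem III.1 and Corollary III.2).
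- We prove a general theorem excluding outlying eigenvalues, and deduce that Gaussian null spaces cannot be repaired by $o(n)$ further measurements (Theorems IV.1 and IV.2).

Section II contains the lower bounds and Section III the matching construction. Section IV presents the probabilistic tools, Section V concludes, and all proofs are in Section VI.

Throughout, $\Pi$ is the orthogonal projector onto the row space of $\Phi$, so that $\|\Pi h\|_2=\operatorname{dist}(h,\mathcal N(\Phi))$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Lipschitz constants refer to Euclidean and Frobenius norms. The group of signed permutation matrices is $\mathfrak B_n$. A *Gaussian* matrix has independent $N(0,1/n)$ entries. Thus every $1$-Lipschitz real function $\psi$ satisfies
$$\mathbb P\{\psi(\Phi)-\mathbb E\psi(\Phi)\ge t\}\le e^{-nt^2/2},\qquad \operatorname{Var}\psi(\Phi)\le1/n. \tag{4}$$

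## II. Weighted Null Space Property

**Definition II.1 (WNSP).** $\Phi$ has the weighted null space property of order $k$ for $\omega\in(0,\infty)^n$ if $\|\omega\circ h_S\|_1<\|\omega\circ h_{S^C}\|_1$ for all nonzero $h\in\mathcal N(\Phi)$ and all $|S|\le k$.

This property is equivalent to recovery at order $k$ by (2); see [1].

We do not need the value of the $\ell_1$ threshold. Fix an arbitrarily small $\rho\in(0,1/2)$ and let $\Phi$ be Gaussian. The following condition says that $k$ lies beyond the threshold:
$$\rho n\le m\le(1-\rho)n,\qquad \mathbb P\{\text{the NSP of order }k_0\text{ fails}\}\ge\rho,\qquad k_0+\rho n\le k\le n. \tag{5}$$

**Theorem II.2.** *Assume (5) and $n\ge n_0(\rho)$. With probability at least $1-e^{-c(\rho)n}$, there is no $\omega\in(0,\infty)^n$ for which $\Phi$ has the WNSP of order $k$.*

Let $\nu_1(\Phi)$ be the largest order of the NSP. Let $\nu_{\rm w}(\Phi)$ be the largest order of the WNSP over all weights.

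**Corollary II.3.** *If $m/n$ tends to a limit in $(0,1)$, then $(\nu_{\rm w}(\Phi)-\nu_1(\Phi))/n\to0$ in probability.*

In the language of [3], rescaling the vertices of a centrally symmetric Gaussian polytope increases its neighborliness by only $o(n)$.

Weights are one case of a general obstruction.

**Definition II.4.** A convex function $f$ is *$K$-robust at order $k$* for $\Phi$ if
$$\|z-x\|_1\le K\sqrt n\,\|\Pi(z-x)\|_2$$
whenever $x$ is $k$-sparse and $f(z)\le f(x)$.

The usual condition for stability under noise is a lower bound $\|\Phi h\|_2\ge\|\Phi\|\,\|h\|_2/K$ on the descent cones of $f$ [11]. It implies $K$-robustness.

**Theorem II.5.** *Let $K\ge1$, and assume (5) and $n\ge n_0(\rho,K)$. There is $c=c(\rho,K)>0$ with the following properties.*

*(i) Every convex $f:\mathbb R^n\to\mathbb R$ is $K$-robust at order $k$ with probability at most $e^{-cn^2}$.*

*(ii) Every norm satisfying $\|z\|_1\le f(z)\le K\sqrt n\|z\|_2$ recovers at order $k$ with probability at most $e^{-cn^2}$.*

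**Remark II.6.** Fix a list of at most $e^{cn^2/2}$ penalties, and let any procedure pick one after seeing $\Phi$. By a union bound, the chosen penalty fails, in the respective sense, with probability at least $1-e^{-cn^2/2}$. Taking $f=\|\cdot\|_1$ in (ii) also shows that the NSP itself has probability at most $e^{-cn^2}$ beyond its threshold.

## III. Restricted Isometry Property

The bound $\delta_{ak}<\sqrt{(a-1)/(a-1+\gamma^2)}$ of [1] approaches $1$ as the weight $\gamma$ decreases. There, however, $\gamma$ is dictated by the null space and cannot be chosen freely. With a general norm, every constant below $1$ is admissible.

**Theorem III.1.** *For $\varepsilon,\delta\in(0,1)$ there are $\gamma,K,n_0>0$ with the following property. Let $n\ge n_0$, and let $\Phi$ be any matrix with $\delta_s\le\delta$ for some $2k+\varepsilon n\le s\le n$. Then there is a norm $f$ with $\gamma\|z\|_1\le f(z)\le\|z\|_1$ such that*
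$$\|z-x\|_2\le K\|\Phi(z-x)\|_2\quad\text{whenever }x\text{ is }k\text{-sparse and }f(z)\le f(x). \tag{6}$$

In particular, $f$ recovers at order $k$. If $\|b-\Phi x\|_2\le\eta$, every minimizer of $f$ subject to $\|\Phi z-b\|_2\le\eta$ lies within $2K\eta$ of $x$.

**Corollary III.2.** *Let $2k+\rho n\le m\le(1-\rho)n$ and $n\ge n_0(\rho)$. There is a fixed list of at most $e^{Cn^2}$ norms, all satisfying $\|z\|_1\le f(z)\le K\|z\|_1$, with the following property. For Gaussian $\Phi$, with probability at least $1-e^{-cn}$, some norm in the list recovers at order $k$ and is $K$-robust at that order. Here $c,C,K$ depend only on $\rho$.*

Table I summarizes the results. No method can recover at an order above $m/2$. By [4], the ratio of $m/2$ to $\nu_1$ is unbounded as $m/n\to0$.

**Table I.** Uniform recovery from Gaussian measurements.

| Penalty | Information about $\Phi$ | Recoverable sparsity |
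|---|---|---|
| $\ell_1$ | none | $\nu_1$ |
| weighted $\ell_1$ | unlimited | $\nu_1+o(n)$ |
| norm comparable to $\ell_1$ | $o(n^2)$ bits | at most $\nu_1+o(n)$ |
| norm comparable to $\ell_1$ | $C(\rho)n^2$ bits | at least $m/2-\rho n$ |

**Remark III.3.** The norm in Theorem III.1 is a maximum of functions $\langle u,z\rangle+\gamma\|z_{S^C}\|_1$, with $u$ in the row space of $\Phi$. We do not claim that it can be evaluated in polynomial time.

## IV. Rigidity of Gaussian Null Spaces

Applied directly, (4) gives probabilities $e^{-cn}$, which are too large even for a union bound over weights. The improvement to $e^{-cn^2}$ comes from symmetry. Write $\lambda_1\ge\dots\ge\lambda_n$ for the eigenvalues of a symmetric matrix.

**Theorem IV.1.** *Let $m<n$. Let $\Lambda$ be a $1$-Lipschitz map from $\mathbb R^{m\times n}$ to the symmetric $n\times n$ matrices such that*
$$\Lambda(UAV^T)=V\Lambda(A)V^T\qquad(U\in\mathfrak B_m,\ V\in\mathfrak B_n). \tag{7}$$
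*For Gaussian $\Phi$ and integers $1\le r\le m/100$,*
$$\mathbb E\lambda_r(\Lambda(\Phi))-\mathbb E\lambda_{2r}(\Lambda(\Phi))\le C(r/m)^{1/6},$$
*where $C$ is an absolute constant.*

Let $\bar\Phi$ be obtained from $\Phi$ by lowering to $3$ all singular values above $3$. With high probability $\bar\Phi=\Phi$. For a nonempty compact set $T$ of unit vectors, put
$$D_r(\Phi)=\max_P\ \min_{h\in T}\big(\|\bar\Phi h\|_2^2+\|Ph\|_2^2\big),$$
where $P$ ranges over orthogonal projectors of rank at most $r$. Thus $P$ represents $r$ further measurements, designed with full knowledge of $\Phi$.

**Theorem IV.2.** *If $T$ is invariant under $\mathfrak B_n$, then $\mathbb ED_r\le\mathbb ED_0+C(r/m)^{1/8}$, with $C$ absolute.*

A general penalty has no symmetry, and the next lemma restores it. Let $\|h\|_{(k)}$ be the sum of the $k$ largest $|h_i|$. For $\theta\in[2/3,1]$ define
$$T_\theta=\{h:\|h\|_2=1,\ \|h\|_1\le2\theta\|h\|_{(k)}\},$$
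$$\mathcal D(f,\theta)=\{t(x-\theta z):\ t\in\mathbb R,\ x\text{ is }k\text{-sparse},\ f(z)\le f(x)\}.$$

**Lemma IV.3.** *Let $\rho n\le k\le n$, $\tau\in(0,1)$ and $n\ge n_0(\rho,\tau)$. There is $M=M(\rho,\tau)$ such that every convex $f$ admits $g_1,\dots,g_M\in\mathfrak B_n$ with*
$$\min_i\operatorname{dist}(g_ih,\mathcal D(f,\theta))\le\tau\qquad\text{for all }h\in T_\theta .$$

Together these give the estimate behind Section II.

**Proposition IV.4.** *Assume (5), $1/(1+\rho)\le\theta\le1$ and $n\ge n_0(\rho,K)$. For every convex $f$, the event*
$$\|h\|_1\le K\sqrt n\,\|\Pi h\|_2\qquad\text{for all }h\in\mathcal D(f,\theta) \tag{8}$$
*has probability at most $e^{-c(\rho,K)n^2}$.*

**Remark IV.5.** One-sided deviations of speed $n^2$ were predicted for spin glasses by Parisi and Rizzo [12], and proved for spherical models by Huang and Sellke [13]. Theorem IV.1 is related in spirit to the connectedness of spectra in convex matrix models [17]. Its proof combines three known ideas:

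- adiabatic transport of a spectral subspace [14];
- concentration of overlaps of Lipschitz maps [15];
- mixing in the absence of small representations [16].

Testing a penalty at an extremal sparse vector, as in the proof of Lemma IV.3, is also used in [8].

## V. Conclusion

For Gaussian matrices in the proportional regime, weights taken from the null space do not improve the threshold of $\ell_1$ minimization. Moving the threshold of robust recovery with a convex penalty requires of order $n^2$ bits about the matrix, and this order suffices to come arbitrarily close to $m=2k$.

For penalties that are neither weighted $\ell_1$ norms nor covered by Theorem II.5(ii), we exclude robust recovery but not unstable exact recovery. The lower bounds do not apply to iterative reweighting, whose weights depend on $b$.

## VI. Appendix

We begin with an elementary inequality. Suppose that an orthogonal projector $\Pi$ satisfies $\|\Pi v\|_2\ge\beta\|v\|_2$ for all $(|Z|+d)$-sparse $v$. Remove from $h$ its entries in $Z$ and its $d$ largest other entries. The remainder has Euclidean norm at most $\|h_{Z^C}\|_1/\sqrt d$. Hence
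$$\|h\|_2\le B\big(\|\Pi h\|_2+\|h_{Z^C}\|_1/\sqrt n\big)\qquad\text{for all }h, \tag{9}$$
with $B=(1+1/\beta)\sqrt{n/d}$.

**Lemma VI.1.** *Let $\rho n\le m\le(1-\rho)n$, with $n$ large. There are $c,c_0,B>0$, depending only on $\rho$, such that with probability at least $1-e^{-cn}$:*

*(a) the $m$ singular values of $\Phi$ lie in $[c_0,3]$, and all diagonal entries of $I-\Pi$ are at least $\rho/2$;*

*(b) $\|\Phi v\|_2\ge c_0\|v\|_2$ for all $\lfloor m-\rho n/4\rfloor$-sparse $v$;*

*(c) inequality (9) holds whenever $|Z|\le m-\rho n/2$.*

*Proof.* Part (a) follows from the standard singular value bounds [20], and from the fact that each diagonal entry has the $\mathrm{Beta}(\frac{n-m}2,\frac m2)$ distribution.

For (b), put $s=\lfloor m-\rho n/4\rfloor$. The $s$-sparse unit vectors have a $t$-net of size $2^n(3/t)^s$. Each net point satisfies $\mathbb P\{\|\Phi v\|_2\le4t\}\le(C(\rho)t)^m$. For small $t=t(\rho)$ the union bound is at most $e^{-n}$. Since $\|\Phi\|\le3$, the lower bound $t$ then holds for all $s$-sparse unit vectors.

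Part (c) follows from (a), (b) and (9), with $d=\lfloor\rho n/5\rfloor$. ∎

For $g=(U,V)\in\mathfrak B_m\times\mathfrak B_n$ and $\psi:\mathbb R^{m\times n}\to\mathbb R^n$, write $\psi^g(A)=V^T\psi(UAV^T)$.

**Lemma VI.2.** *Let $m<n$, and let $\varphi,\psi$ be $K$-Lipschitz maps into the unit ball of $\mathbb R^n$. For uniformly random $g$,*
$$\mathbb E_g\mathbb E_\Phi\langle\varphi(\Phi),\psi^g(\Phi)\rangle^2\le(1+5K^2)/m.$$

*Proof.* For fixed $g$, the variance of the inner product is at most $4K^2/n$ by (4). Its mean is $\langle\varphi,\psi^g\rangle_{\mathcal H}$, where $\mathcal H$ is the Gaussian $L^2$ space of $\mathbb R^n$-valued maps.

Decompose $\mathcal H=\bigoplus\mathcal H_{I,J}$ over $I\subset[m]$ and $J\subset[n]$, where diagonal $(U,V)$ acts on $\mathcal H_{I,J}$ by $\prod_{i\in I}U_{ii}\prod_{j\in J}V_{jj}$. The pair consisting of minus the two identity matrices acts on all of $\mathcal H$ as $-1$. Therefore $\mathcal H_{\emptyset,\emptyset}=\{0\}$.

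Permutations permute these spaces, transitively for given $|I|$ and $|J|$. Average first over signs, apply Cauchy–Schwarz in each space, and then average over permutations. This gives
$$\mathbb E_g\langle\varphi,\psi^g\rangle_{\mathcal H}^2\le\sum_{I,J}\frac{\|\varphi_{I,J}\|_{\mathcal H}^2}{\binom m{|I|}\binom n{|J|}}.$$
For each nonzero term, the denominator is at least $m$ unless $I=[m]$ or $J=[n]$.

If $I=[m]$, the maps in $\mathcal H_{I,J}$ are odd in every row. If $J=[n]$, their $i$-th coordinate is odd in every column except the $i$-th. In both cases they contain only Hermite terms of degree at least $m$.

The derivative $D\varphi$ has rank at most $n$ and norm at most $K$. Writing $\varphi^{=d}$ for the Hermite component of degree $d$, we get
$$\sum_d d\,\|\varphi^{=d}\|_{\mathcal H}^2=\frac1n\mathbb E\|D\varphi\|_{HS}^2\le K^2.$$
So the exceptional terms contribute at most $K^2/m$, and the others at most $1/m$. ∎

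### Proof of Theorem IV.1

Put $s=C_0(r/m)^{1/6}$ and $L=1/s$, where $C_0$ is a large absolute constant. Suppose that the difference of expectations exceeds $4s$. After adding a multiple of the identity to $\Lambda$, we have $\mathbb E\lambda_{2r}=-s$ and $\mathbb E\lambda_r>3s$.

Let $q(t)=\min\{1,\max\{0,t/s\}\}$, and define
$$Q=q(\Lambda),\qquad F=q(\Lambda-sI),\qquad R=\operatorname{rank}Q.$$
Then $0\preceq F\preceq Q\preceq I$ and $QFQ=F$. Both maps satisfy (7). Both are $L$-Lipschitz, because an $L$-Lipschitz scalar function is $L$-Lipschitz on symmetric matrices in the Frobenius norm.

By (4), the inequalities $\lambda_{2r}\le0$ and $\lambda_r\ge2s$ hold outside an event of probability $2e^{-ns^2/2}$. This is at most $1/(10n^2)$, since $ns^2\ge C_0^2n^{2/3}$. Consequently
$$\mathbb ER^2\le9r^2,\qquad\mathbb E\operatorname{tr}F^2\ge0.9r. \tag{10}$$

We will approximate $F$ by a sum of about $r$ outer products of Lipschitz vectors, and then contradict Lemma VI.2.

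*Step 1: derivatives.* Let $A$ be a point where $Q$ and $F$ are differentiable, and let $v\in\ker Q(A)$. The nonnegative functions $v^TQv$ and $v^TFv$ vanish at $A$, so their derivatives vanish there. Thus $DQ(A)$ and $DF(A)$ take values among the symmetric matrices whose compression to $\ker Q(A)$ is zero. This space has dimension at most $nR$.

If $G$ is Gaussian and $\mathcal L$ is a linear map of rank $d$ and norm at most $L$, then $\mathbb E\|\mathcal LG\|_F^2\le dL^2/n$. Therefore
$$\mathbb E_G\|DQ[G]\|_F^2\le L^2R,\qquad\mathbb E_G\|DF[G]\|_F^2\le L^2R. \tag{11}$$
The linear map $G\mapsto Q\,DF[G]\,Q$ has rank at most $R^2$, and its values are matrices of rank at most $R$. Hence
$$\mathbb E_G\|Q\,DF[G]\,Q\|_*\le LR^{3/2}/\sqrt n. \tag{12}$$

*Step 2: transport.* Let $\Phi_0$ be an independent copy of $\Phi$, and set $\Phi_t=\Phi_0\cos t+\Phi\sin t$ for $0\le t\le\pi/2$. For each $t$, the matrices $\Phi_t$ and $\dot\Phi_t$ are independent and Gaussian. Write $Q_t=Q(\Phi_t)$ and $F_t=F(\Phi_t)$. These paths are Lipschitz. By the theorems of Rademacher and Fubini, the chain rule applies almost surely at almost every $t$.

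Put $J=\lceil400L^2\rceil$, $\alpha=\pi/(2J)$ and $t_j=j\alpha$. Define
$$Y_0=F_0,\qquad Y_j=Q_{t_j}Y_{j-1}Q_{t_j},\qquad Y=Y_J.$$
Since $QFQ=F$,
$$Y_j-F_{t_j}=Q_{t_j}(Y_{j-1}-F_{t_{j-1}})Q_{t_j}-\int_{t_{j-1}}^{t_j}Q_{t_j}\dot F_tQ_{t_j}\,dt.$$
The integrand satisfies
$$\|Q_{t_j}\dot F_tQ_{t_j}\|_*\le\|Q_t\dot F_tQ_t\|_*+2\|Q_{t_j}-Q_t\|_F\|\dot F_t\|_F.$$
By (10) and (12), the first term has mean at most $6Lr\sqrt{r/n}$. By (10) and (11),
$$\mathbb E\|Q_{t_j}-Q_t\|_F^2\le3\alpha^2L^2r,\qquad \mathbb E\|\dot F_t\|_F^2\le3L^2r,$$
so the second term has mean at most $6\alpha L^2r$. Summing over $j$ gives, for large $C_0$,
$$\mathbb E\|Y-F(\Phi)\|_*\le10r\big(L\sqrt{r/n}+\alpha L^2\big)\le r/10. \tag{13}$$

*Step 3: symmetry.* Fix $\Phi_0$, and let $(e_a)_{a\le R(\Phi_0)}$ be an orthonormal basis of the range of $Q_0$. Put
$$\varphi_a(\Phi)=Q_{t_J}\cdots Q_{t_1}F_0^{1/2}e_a .$$
These maps are $JL$-Lipschitz, take values in the unit ball, and satisfy $Y=\sum_a\varphi_a\varphi_a^T$.

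Let $Y^g=\sum_a\varphi_a^g(\varphi_a^g)^T$. By (7) and the invariance of the Gaussian law, (13) also holds for $Y^g$. The matrices $Y$, $Y^g$ and $F$ all have spectral norm at most $1$. Taking expectations over $\Phi_0$, $\Phi$ and $g$, we get
$$\mathbb E\operatorname{tr}(YY^g)\ge\mathbb E\operatorname{tr}F^2-r/5\ge0.7r.$$
On the other hand, $\operatorname{tr}(YY^g)=\sum_{a,b}\langle\varphi_a,\varphi_b^g\rangle^2$. Lemma VI.2 and (10) therefore yield
$$0.7\le9(r/m)(1+5J^2L^2).$$
Here $9r/m\le0.09$, and
$$(r/m)J^2L^2\le2(r/m)(400^2L^6+L^2)\le2(400^2C_0^{-6}+C_0^{-2}).$$
This is a contradiction when $C_0$ is large. ∎

### Proof of Theorem IV.2

Since $D_r\le D_0+1$, we may assume that $r\ge1$ and $(r/m)^{3/4}\le1/100$.

The matrix $\bar\Phi$ is the Frobenius projection of $\Phi$ onto the spectral ball of radius $3$. Hence $W=\bar\Phi^T\bar\Phi$ and $D_r$ are $6$-Lipschitz in $\Phi$.

Let $t$ be a median of $D_r$, and put
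$$\mathcal K=\{X=X^T:\ h^TXh\ge t\text{ for all }h\in T\},\qquad\Lambda=\operatorname{Proj}_{\mathcal K}(W)-W.$$
The set $\mathcal K$ is nonempty, closed, convex and invariant under conjugation by $\mathfrak B_n$. The residual of a convex projection is $1$-Lipschitz. So Theorem IV.1 applies to $\Lambda/6$.

With probability at least $1/2$, we have $W+P\in\mathcal K$ for some projector $P$ of rank at most $r$. In that case $\|\Lambda\|_F\le\sqrt r$. By (4), it follows that
$$\mathbb E\lambda_j(\Lambda)\le\sqrt{r/j}+C/\sqrt n\qquad\text{for every }j.$$
Choose a power of two $j$ between $r^{3/4}m^{1/4}$ and twice that number. Summing Theorem IV.1 over $1,2,4,\dots,j/2$ gives
$$\mathbb E\lambda_1(\Lambda)\le\sqrt{r/j}+C(j/m)^{1/6}\le C'(r/m)^{1/8}.$$
Since $W+\Lambda\in\mathcal K$, we always have $D_0\ge t-\lambda_1(\Lambda)$. Finally, $\mathbb ED_r\le t+C/\sqrt n$ by (4). ∎

### Proof of Lemma IV.3

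Write $\mathcal D=\mathcal D(f,\theta)$. We show that for each $h\in T_\theta$ and uniformly random $g\in\mathfrak B_n$,
$$\mathbb P\{\operatorname{dist}(gh,\mathcal D)>2\tau/3\}\le e^{-c(\rho,\tau)n}. \tag{14}$$
This suffices. Indeed, take $M>\log(9/\tau)/c(\rho,\tau)$ independent copies of $g$, and use a union bound over a $\tau/3$-net of $T_\theta$ of size at most $(9/\tau)^n$.

*Step 1: rounding.* We may assume that $h_1\ge\dots\ge h_n\ge0$. Take a large integer $p=p(\rho,\tau)$, and put $\ell=\lfloor n/p^2\rfloor$ and $\kappa=\lfloor k/\ell\rfloor$. Form $p^2$ consecutive blocks of length $\ell$. For large $n$, fewer than $\ell$ coordinates remain, and $\kappa-p\ge\rho p^2/2$.

Let $v$ be the restriction of $h$ to the first $p$ blocks. On each block $j>p$, replace $h$ by its last value $h_{j\ell}$, and set the remaining coordinates to zero. By monotonicity, the squared Euclidean error is at most $\ell h_{p\ell}^2\le1/p$.

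Next add a common positive constant, of total $\ell_1$ mass $5\sqrt{p\ell}$, on blocks $p+1,\dots,\kappa$. This changes the vector by $5\sqrt{p/(\kappa-p)}$ in Euclidean norm.

Let $y$ be the resulting part on blocks $p+1,\dots,\kappa$, and let $y'$ be the part on the later blocks. For large $p$, the vector $\tilde h=v+y+y'$ lies within $\tau/3$ of $h$. Monotonicity and Cauchy–Schwarz give
$$\|y\|_1\ge\|h\|_{(k)}-\sqrt{(p+1)\ell}+5\sqrt{p\ell}\ge\|h\|_{(k)}+3\sqrt\ell,$$
$$\|y'\|_1\le(2\theta-1)\|h\|_{(k)}+\sqrt\ell\le(2\theta-1)\|y\|_1.$$

*Step 2: positive density.* Let $H\subset\mathfrak B_n$ be the group that permutes the blocks $j>p$ rigidly and changes their signs. Its size depends only on $p$.

Put $z=(y-y')/\theta$. Every nonzero entry of $y$ exceeds every entry of $y'$. Together with the last display, this shows that for every $j$, the sum of the $j$ largest absolute block values of $z$ is at most the corresponding sum for $2y$. This relation, weak majorization, places $z$ in the convex hull of $\{2\pi y:\pi\in H\}$; see [19].

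Fix $g\in\mathfrak B_n$. Among the $k$-sparse vectors $g(\epsilon v+2\pi y)$, with $\epsilon=\pm1$ and $\pi\in H$, choose one maximizing $f$ and call it $x$. For the chosen $\pi$, the vector $g\pi z$ lies in the convex hull of all these vectors. Thus $f(g\pi z)\le f(x)$, and
$$\epsilon(x-\theta g\pi z)=g\big(v+\epsilon\pi(y+y')\big)\in\mathcal D.$$
So the set $\mathcal G=\{g:g\tilde h\in\mathcal D\}$ meets every coset $gH$.

*Step 3: concentration.* Condition on the first $p\ell$ columns of $g$. By Step 2, $\mathcal G$ has conditional probability at least $1/|H|$. Let $d(g)$ be the least number of columns in which $g$ differs from a member of $\mathcal G$ having those first columns.

Reveal the other columns one at a time. Two choices for the next column are exchanged by a signed transposition or a sign change, so the martingale differences of $d$ are at most $2$. As in Maurey's argument [18], Azuma's inequality gives
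$$\mathbb P\{|d-\mathbb Ed|\ge t\}\le2e^{-t^2/(8n)}.$$
In particular, $\mathbb Ed\le\sqrt{8n\log(2|H|)}$.

Since $\|y+y'\|_\infty\le2/\sqrt\ell$, we have $\operatorname{dist}(g\tilde h,\mathcal D)\le4\sqrt{d(g)/\ell}$. This exceeds $\tau/3$ only if $d(g)>\tau^2\ell/144$, which proves (14). ∎

### Proof of Proposition IV.4

Suppose that a unit null vector $h$ violates the NSP of order $k_0$. Then
$$\|h\|_1-\|h\|_{(k)}\le\frac{n-k}{n-k_0}\big(\|h\|_1-\|h\|_{(k_0)}\big)\le\frac{1-\rho}2\|h\|_1,$$
so $h\in T_\theta$. Define $D_r$ with $T=T_\theta$. By (5), $\mathbb P\{D_0=0\}\ge\rho$, and (4) gives $\mathbb ED_0\le C(\rho)/\sqrt n$.

Choose a small $\tau=\tau(\rho,K)$, and take $g_1,\dots,g_M$ from Lemma IV.3. By Theorem IV.2 and (4), there is $\eta_1=\eta_1(\rho,\tau)>0$ such that $D_r\le\tau^2$ with probability $1-o(1)$, where $r=\lfloor\eta_1n\rfloor$. Put $\eta=\eta_1\tau^2/(4M)$.

Suppose that the set $\mathcal A$ of matrices satisfying (8) has probability greater than $e^{-\eta n^2}$. By (4), the expected Frobenius distance from $\Phi$ to $\mathcal A$ is at most $\sqrt{2\eta n}$. Each $\Phi g_i^{-1}$ is Gaussian. So, with probability $1-o(1)$, there are $A_i\in\mathcal A$ with
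$$\|\Phi-A_ig_i\|_F\le2\sqrt{\eta n}\qquad(1\le i\le M).$$
Fix a matrix $\Phi$ for which this holds, $D_r\le\tau^2$, and the conclusions of Lemma VI.1 hold.

Using singular value decompositions, write $\Phi-A_ig_i=S_i+R_i$ with $\|S_i\|\le\tau$ and $\operatorname{rank}R_i\le4\eta n/\tau^2$. The $m$ singular values of $\Phi_i=\Phi-S_i$ are at least $c_0/2$, and
$$\mathcal N(A_ig_i)\supset\mathcal N(\Phi_i)\cap\mathcal N(R_i).$$
Let $E_i$ be the orthogonal complement of this intersection within $\mathcal N(\Phi_i)$. Then $\dim E_i\le\operatorname{rank}R_i$, so the projector $P$ onto $E_1+\dots+E_M$ has rank at most $r$.

Hence some $h\in T_\theta$ satisfies $\|\Phi h\|_2\le\tau$ and $\|Ph\|_2\le\tau$. For every $i$,
$$\operatorname{dist}(g_ih,\mathcal N(A_i))\le\operatorname{dist}(h,\mathcal N(\Phi_i))+\|Ph\|_2\le4\tau/c_0+\tau.$$
Also, (9) with $Z=\emptyset$ gives $\|h\|_1\ge\sqrt n(1/B-\tau/c_0)$.

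Choose $i$ and $d\in\mathcal D(f,\theta)$ with $\|g_ih-d\|_2\le2\tau$. Applying (8) for $A_i$ to $d$ gives
$$1/B-\tau/c_0-2\tau\le K(4/c_0+3)\tau.$$
This is false for small $\tau$. ∎

### Proof of Theorem II.5

Part (i) is Proposition IV.4 with $\theta=1$.

For (ii), take $\theta=1/(1+\rho)$ and suppose that $f$ recovers at order $k$. Let $h=x-\theta z$, with $x$ $k$-sparse and $f(z)\le f(x)$. The vectors $x$ and $\theta z+\Pi h$ have the same measurements, so
$$f(x)\le\theta f(x)+K\sqrt n\|\Pi h\|_2.$$
Therefore
$$\|h\|_1\le f(h)\le2f(x)\le\frac{2K}{1-\theta}\sqrt n\|\Pi h\|_2,$$
and Proposition IV.4 applies. ∎

### Proof of Theorem II.2

Suppose that the conclusions of Lemma VI.1 hold and that $\Phi$ has the WNSP of order $k$ for $\omega$. Scale $\omega$ so that its $k$-th largest entry is $1$. We first show that the weights are controlled from above and below.

Let $S$ index the $k$ largest weights. By averaging over signs, there is $v$ supported on $S$, with $|v_i|=\omega_i$ there, such that
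$$v^T(I-\Pi)v\ge\tfrac\rho2\|\omega_S\|_2^2.$$
The WNSP applied to $h=(I-\Pi)v$ gives
$$\tfrac\rho2\|\omega_S\|_2^2\le\|\omega\circ h_S\|_1\le\|h_{S^C}\|_1\le\sqrt n\|\omega_S\|_2.$$
Hence $\|\omega\|_2\le3\sqrt n/\rho$.

Next put $s=\lceil\rho n/2\rceil$. Let $Z$ index the $m-s$ smallest weights, and let $S'$ index the $s+1\le k$ largest. Some nonzero null vector $h$ is supported on the $m+1$ indices of $Z\cup S'$. With $\mu=\max_{i\in Z}\omega_i$, inequality (9) and the WNSP give
$$\|h\|_2\le B\|h_{S'}\|_1/\sqrt n\le B\mu\|h_Z\|_1/\sqrt n\le B\mu\|h\|_2.$$
So every weight outside $Z$ is at least $1/B$. By (9) again,
$$\|h\|_2\le B\|\Pi h\|_2+B^2\|\omega\circ h\|_1/\sqrt n\qquad\text{for all }h. \tag{15}$$

Now round the weights to $\tilde\omega_i=\lceil n\omega_i\rceil/n$. For large $n$ there are at most $n^{2n}$ possible vectors $\tilde\omega$. Let $f(z)=\|\tilde\omega\circ z\|_1$ and $\theta=1/(1+\rho)$.

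Take $h=x-\theta z$ with $x$ $k$-sparse and $f(z)\le f(x)$, and now let $S=\operatorname{supp}x$. Then
$$\|\tilde\omega\circ h_S\|_1\ge f(x)-\|\tilde\omega\circ z_S\|_1\ge\|\tilde\omega\circ z_{S^C}\|_1=\|\tilde\omega\circ h_{S^C}\|_1/\theta.$$
Combining this with the WNSP for $h-\Pi h$, we obtain
$$\frac{1-\theta}2\|\omega\circ h\|_1\le\|\tilde\omega\circ h_S\|_1-\|\tilde\omega\circ h_{S^C}\|_1\le\|\omega\|_2\|\Pi h\|_2+\frac{\|h\|_2}{\sqrt n}.$$
For large $n$, substitution in (15) gives $\|h\|_2\le K(\rho)\|\Pi h\|_2$.

Thus (8) holds for one of $n^{2n}$ fixed penalties. By Proposition IV.4, this has probability at most $n^{2n}e^{-cn^2}$. Adding the exceptional probability in Lemma VI.1 finishes the proof. ∎

### Proof of Corollary II.3

Take any sufficiently small $\rho$, and let $k_0$ be the least integer with $\mathbb P\{\nu_1<k_0\}\ge\rho$. Then $\nu_1\ge k_0-1$ with probability greater than $1-\rho$. By Theorem II.2, $\nu_{\rm w}\le k_0+\rho n$ with probability $1-o(1)$. Since $\nu_{\rm w}\ge\nu_1$ and $\rho$ is arbitrary, the claim follows. ∎

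### Proof of Theorem III.1

Splitting the coordinates into blocks of size at most $s$ shows that $\|\Phi\|\le2/\sqrt\varepsilon$. Put $\beta=\sqrt{1-\delta}$. Let $V$ be the span of the right singular vectors of $\Phi$ with singular value at least $\beta/2$. In this proof, $\Pi$ denotes the projector onto $V$.

We have $\|\Pi h\|_2\le2\|\Phi h\|_2/\beta$ for all $h$, and $\|\Pi v\|_2\ge\beta\|v\|_2/(2\|\Phi\|)$ for $s$-sparse $v$. So (9) holds for $|Z|\le2k+\varepsilon n/2$, with some $B=B(\varepsilon,\delta)\ge1$.

For $L\subset[n]$, let $\Pi_L$ be the projector onto $V_L=\{u\in V:u_L=0\}$. Then $\|\Pi_Lv\|_2$ is the minimum of $\|\Pi(v-w)\|_2$ over $w$ supported on $L$. Thus (9) implies
$$\|v\|_2\le B\|\Pi_Lv\|_2\quad\text{if }v_L=0\text{ and }|L|+\|v\|_0\le2k+\varepsilon n/2. \tag{16}$$
Set
$$\alpha=\min\Big\{\frac\varepsilon{36},\frac1{12(48B)^2}\Big\},\quad a=\lfloor\alpha n\rfloor,\quad\tau=\frac a{4n},\quad\lambda=\frac{\alpha^3}{512B^3},\quad D=\lceil1/\alpha\rceil.$$
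Take $n$ so large that $a\ge\alpha n/2$.

*Step 1: the norm.* A *move from $L$* is a pair $(u,L')$ with $u\in V_L$, $\|u\|_\infty\le1$ and $L'\supset L$. We use two types.

- **Type A.** Here $|L'\setminus L|\le12a$, and $|u_i|\le1/48$ for $i\notin L'$.
- **Type B.** Here $\|u\|_2^2\le a$ and $u=\Pi_Lv$ for some $v$ with $v_L=0$. Either $v=0$ or $|L|+2\|v\|_0\le2k+14a$. Moreover, $\max\{2|u_i|,|v_i|/\tau\}$ is at least $1$ on $L'\setminus L$ and at most $1$ outside $L'$.

Both sets of moves are compact, by (16) in the second case. Both are invariant under $u\mapsto-u$ and contain the idle move $(0,L)$.

Put $f_{2D+1}^L(z)=\|z_{L^C}\|_1$. For $j=2D,\dots,1$, define
$$f_j^L(z)=\max_{(u,L')}\big\{(1-\lambda)\langle u,z\rangle+\lambda f_{j+1}^{L'}(z)\big\},$$
using type A moves for odd $j$ and type B moves for even $j$. By induction, each $f_j^L$ is a seminorm bounded by $\|z_{L^C}\|_1$.

Let $f=f_1^\emptyset$ and $\gamma=\lambda^{2D}$. Idle moves show that $f\ge\gamma\|\cdot\|_1$, so $f$ is a norm with the required bounds.

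Fix a $k$-sparse $x$ and follow maximizing moves for $z=x$. Once $L\supset\operatorname{supp}x$, idle moves are maximizing, and we use them. The bounds on $f_{j+1}^{L'}$ show that a maximizing move $(u,L')$ and any competing move $(\tilde u,\tilde L)$ satisfy
$$\langle\tilde u-u,x\rangle\le2\lambda\|x_{L'^C}\|_1. \tag{17}$$

Call an index of $L$ a *hit* if it belongs to $\operatorname{supp}x$, and a *miss* otherwise. We prove by induction that each pair of moves either completes the covering of $\operatorname{supp}x$, or adds at least $9a$ hits and no more misses than hits. So assume that, before the type A move, the support is not yet covered and the misses do not outnumber the hits. In particular, $|L|\le2k$.

*Step 2: the type A move.* Let $I\subset L^C$ with $|I|\le12a$. By (9), every $h\in V^\perp$ satisfies
$$\|h_I\|_1\le\tfrac1{48}\|h_{(L\cup I)^C}\|_1.$$
By Hahn–Banach, every sign pattern on $I$ therefore extends to some $\tilde u\in V_L$ with $|\tilde u_i|\le1/48$ outside $I$. This gives a type A move.

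If the maximizing move adds at least $9a$ hits, it adds at most $3a$ misses.

Otherwise put $y=x_{L'^C}$. Let $I$ consist of the new hits and the $3a$ largest entries of $y$, and prescribe the signs of $x$ on $I$. Then (17) gives
$$\|y\|_{(3a)}\le(2/48+2\lambda)\|y\|_1\le\|y\|_1/16.$$
Thus $\|y\|_{(24a)}\le\|y\|_1/2$. If $y\ne0$, it follows that
$$|y_i|\ge\|y\|_1/(2n)\quad\text{for more than }24a\text{ indices }i. \tag{18}$$

*Step 3: the type B move.* Now let $L$ be the set reached in Step 2, and assume that $y=x_{L^C}\ne0$. If $L$ has $H$ hits, then $|L|\le2H+12a$. Let $(u,L')$, with $u=\Pi_Lv$, be the maximizing move.

For $t>0$, let $u^t$ be the projection of $ty$ onto $V_L\cap[-1,1]^n$. The optimality conditions give
$$u^t=\Pi_Lv^t,\qquad v^t=ty-e^t,$$
where $e^t$ is supported on $\{i:|u_i^t|=1\}$ and $u_i^te_i^t=|e_i^t|$.

Suppose that $\|u^t\|_2^2\le a$. Then $\|e^t\|_0\le a$ and $\|v^t\|_0\le k-H+a$, so $u^t$ belongs to a competing move. By (16), $\|v^t\|_1\le Bn$. Multiplying (17) by $t$ gives
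$$\langle u^t-u,u^t\rangle+\langle u^t-u,e^t\rangle\le2\lambda\big(\|e^t_{L'^C}\|_1+Bn\big).$$
Since $|u_i|\le1/2$ outside $L'$, the second inner product is at least $\frac12\|e^t_{L'^C}\|_1$. Therefore
$$\langle u^t-u,u^t\rangle+\tfrac14\|e^t_{L'^C}\|_1\le2\lambda Bn. \tag{19}$$

If $\|u^t\|_2^2<a$ for all $t$, then (19) bounds $e^t_{L'^C}$, and hence $ty_{L'^C}$, uniformly in $t$. So $y_{L'^C}=0$ and the support is covered.

Otherwise, by continuity, choose $t$ with $\|u^t\|_2^2=a$. Then $\langle u^t-u,u^t\rangle\ge\frac12\|u^t-u\|_2^2$. By (16) and (19),
$$\|v-v^t\|_2^2\le4\lambda B^3n\le a\tau^2.$$
Thus $|v_i-ty_i|<\tau$ outside a set of at most $2a$ indices. At most $4a$ indices have $|u_i|\ge1/2$. So the move adds at most $6a$ misses.

The projection property also gives $a\le\langle u^t,ty\rangle\le t\|y\|_1$. Each index in (18) therefore has $t|y_i|\ge2\tau$. When (18) holds, the move consequently adds at least $22a$ hits.

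*Step 4: conclusion.* A pair of moves that leaves the support uncovered adds either at least $9a$ hits and at most $9a$ misses, or at least $22a$ hits and at most $18a$ misses. This completes the induction.

Since $9aD>k$, the final set $S$ contains $\operatorname{supp}x$. If the covering is completed by a type A move, then $|S|\le2k+12a$. If it is completed by a type B move, then $|S|\le|L|+\|v\|_0+4a\le2k+18a$. In both cases (9) applies with $Z=S$.

Let $u_1,\dots,u_{2D}$ be the vectors of the chosen moves, and put $\bar u=(1-\lambda)\sum_j\lambda^{j-1}u_j$. Then $\bar u\in V$, $\|\bar u\|_\infty\le1$, and
$$f(x)=\langle\bar u,x\rangle,\qquad f(z)\ge\langle\bar u,z\rangle+\gamma\|z_{S^C}\|_1\quad\text{for all }z.$$
If $f(x+h)\le f(x)$, then $\gamma\|h_{S^C}\|_1\le-\langle\bar u,h\rangle\le\sqrt n\|\Pi h\|_2$. By (9),
$$\|h\|_2\le B(1+1/\gamma)\|\Pi h\|_2\le\frac{2B(1+1/\gamma)}\beta\|\Phi h\|_2 .$$
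This is (6). ∎

### Proof of Corollary III.2

Let $\mathcal S$ be the set of matrices with spectral norm at most $3$ that satisfy Lemma VI.1(b). For $A\in\mathcal S$, Theorem III.1 applies to $A/3$ with $\varepsilon=\rho/2$ and $\delta=1-c_0^2/9$. It gives a norm $f_A$ satisfying (6) for $A$, with a constant $K_1(\rho)$.

Take a $1/(2K_1)$-net of $\mathcal S$ in the spectral norm, of size at most $(1+12K_1)^{mn}$. The list consists of the norms $f_A/\gamma$ for $A$ in this net.

With probability at least $1-e^{-cn}$, we have $\Phi\in\mathcal S$. For a nearest net point $A$, the norm $f_A$ then satisfies (6) for $\Phi$ with constant $2K_1$. This gives recovery at order $k$. Since $\|\Phi h\|_2\le3\|\Pi h\|_2$, it also gives $6K_1$-robustness. ∎
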